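\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[breaklinks]{hyperref}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\hrho}{\widehat{\rho}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{ass}[theo]{Assumption}

\title{A Short Proof of Spectral Bias Outside the Training Set\\ for Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the theorem of Bowman and Mont\'ufar that a deep network of finite width, trained on a finite sample, follows the population kernel dynamics in $L^2$ up to a stopping time. The proof treats fully connected, convolutional, and residual layers together. It uses no covering numbers, Rademacher complexity, ghost sample, or imported Hessian bound. The only results it quotes are the norm bound for a Gaussian matrix and Hoeffding's inequality in a Hilbert space. It also gives a stronger statement. For stopping time $T$ and accuracy $\epsilon$, width $\tilde\Omega(T^2/\epsilon)$ and $\tilde\Omega(T/\epsilon)$ samples suffice. These are the square roots of the original requirements.
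\end{abstract}

\section{Introduction}
Networks trained by gradient methods fit some components of a target function much earlier than others \citep{rahaman}. For wide networks this ordering is explained by the Neural Tangent Kernel (NTK) of \citet{jacot}. With infinite width and infinite data, the error along each eigenfunction of the NTK integral operator decays at a rate equal to the eigenvalue.

\citet[Theorem 3.5]{bm} proved that this description remains accurate, up to a stopping time, at finite width and with finitely many samples. Their theorem measures the error under the input distribution and allows any bounded target. Its proof bounds the metric entropy of the linearized model by covering an ellipsoid. It then passes to the network through a Hessian bound extracted from the proofs of \citet{liu}. That bound holds one input at a time, so several Rademacher complexity arguments and a ghost sample are needed to reach the rest of the input space.

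We show that two observations replace these steps. First, the sampling error is linear in the function to which it is applied. One concentration inequality for the vector of tangent features therefore controls all linearized networks at once. Second, the variation of the network's gradient at an input $x$ is controlled by a maximum of conditionally Gaussian variables. Only the mean square of this maximum over $x$ is needed, and Jensen's inequality bounds it on and off the training set alike.

\subsection{Our Contributions}
\begin{itemize}[leftmargin=*]
\item We prove the theorem of \citet{bm} from three short lemmas, which include every estimate needed on the network (Corollary~\ref{cor:bm}).
\item We lower the width requirement from $\tilde\Omega(T^4/\epsilon^2)$ to $\tilde\Omega(T^2/\epsilon)$ and the sample requirement from $\tilde\Omega(T^2/\epsilon^2)$ to $\tilde\Omega(T/\epsilon)$. The failure probability no longer grows with the sample size (Theorem~\ref{thm:main}).
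\end{itemize}

\subsection{Related Work}
\paragraph{Spectral Bias and Kernel Dynamics}
\citet{arora} and \citet{cao} established spectral bias on the training set. \citet{bmshallow} obtained it in $L^2$ for shallow underparameterized networks, and \citet{bm} removed both restrictions. Later works compare the network with a kernel method trained on the same sample, mainly to derive risk bounds. See \citet{nguyen} for two layers, and \citet{li} and \citet{zhou} for deep fully connected networks. We know of no earlier proof of the theorem of \citet{bm} other than their own.

\paragraph{Near Linearity of Wide Networks}
Perturbation estimates by induction over the layers are standard \citep{du,lee}. \citet{liu} identified the supremum norm of the backpropagated vectors as the quantity that governs nonlinearity, and \citet{banerjee} refined the resulting Hessian bound. Our Lemma~\ref{lem:grad} is a first-order version of this idea. Freezing the hidden weights and using only the randomness of the output layer to bound backpropagated vectors is a device found in \citet{allenzhu}.

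\paragraph{Concentration of Empirical Operators}
It is classical in kernel learning to treat an empirical operator as an average of independent Hilbert--Schmidt operators; see \citet{rosasco}. Lemma~\ref{lem:sample} applies this method to the tangent features with the target appended.

\section{Preliminaries}
\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean norm of a vector or array, $\norm{\cdot}_{op}$ for the operator norm, and $\odot$ for the entrywise product. For a measure $\nu$, the norm of $L^2(\nu)$ is $\norm{\cdot}_\nu$. Constants may depend on the activation, on the architectural quantities declared constant in Section~\ref{sec:arch}, and on upper bounds for the inputs, the target, and the comparison kernel. They do not depend on $m$, $n$, $T$, $\epsilon$, or the confidence parameter $\tau$. The letter $C$ denotes such a constant and may change from line to line, and $a\lesssim b$ means $a\le Cb$. As in \citet{bm}, $\tilde\Omega$ suppresses logarithmic factors, including powers of $\log m$.

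\subsection{NTK Dynamics}
The inputs $x_1,\dots,x_n$ are drawn independently from a distribution $\rho$ on $X\subset\RR^d$, and independently of the initialization $\theta_0$. Their empirical measure is $\hrho$. Given a target $f^*$, the model $f(x;\theta)$, $\theta\in\RR^p$, is trained by the gradient flow
\[
\partial_t\theta_t=-\nabla\Phi(\theta_t),\qquad \Phi(\theta)=\tfrac12\norm{f(\cdot;\theta)-f^*}_{\hrho}^2 .
\]
The residual, the tangent features, and the NTK at time $t$ are
\[
r_t=f(\cdot;\theta_t)-f^*,\qquad g_t(x)=\nabla_\theta f(x;\theta_t),\qquad K_t(x,x')=\langle g_t(x),g_t(x')\rangle .
\]
Throughout, $K$ is a fixed continuous, symmetric, positive definite kernel on $X$, and $\kappa=\max|K|$. Define
\[
T_K\varphi=\int K(\cdot,x)\varphi(x)\,d\rho(x),\quad
T_n\varphi=\int K(\cdot,x)\varphi(x)\,d\hrho(x),\quad
T_n^t\varphi=\int K_t(\cdot,x)\varphi(x)\,d\hrho(x).
\]
Let $\sigma_1\ge\sigma_2\ge\cdots>0$ be the positive eigenvalues of $T_K$ on $L^2(\rho)$, and let $P_k$ project orthogonally onto the first $k$ eigenfunctions. The chain rule gives $\partial_t r_t=-T_n^t r_t$. We compare $r_t$ with $e^{-tT_K}r_0$, which solves the same equation with $T_K$ in place of $T_n^t$.

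\subsection{Applicable Architectures}\label{sec:arch}
We use the networks of \citet[Section 2.3]{bm}. It is convenient to divide their $l$-th layer output $\alpha^{(l)}$ by $\sqrt{m_l}$, where $m_l$ is the width of the layer. With $a_l=\alpha^{(l)}/\sqrt{m_l}$, all three layer types take one form:
\begin{equation}\label{eq:forward}
a_0=\frac{x}{\sqrt{m_0}},\qquad z_l=A_la_{l-1},\qquad a_l=\frac{\omega(z_l)}{\sqrt{m_l}}+\chi_la_{l-1},\qquad h(x;w)=\langle v,a_L\rangle .
\end{equation}
Here $1\le l\le L$ and the activation $\omega$ acts entrywise. A residual layer has $\chi_l=1$ and $m_l=m_{l-1}$. For the other layers $\chi_l=0$ and the term is absent.

In a fully connected or residual layer, $A_l$ is a weight matrix $W^{(l)}$. In a convolutional layer, $a_{l-1}$ has one row per channel and one column per pixel, and
\[
A_la=\sum_{j=1}^{q}W^{(l,j)}aS_j .
\]
Here $q$ is the filter size, the $W^{(l,j)}$ are $m_l\times m_{l-1}$ weight matrices, and each $S_j$ is a fixed shift of the pixels, so $\norm{S_j}_{op}\le1$. Arrays are identified with vectors when needed. The parameter $w$ consists of all the weight matrices and the output vector $v$.

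Put $m=\min_{1\le l\le L}m_l$. The depth, the input size (hence the number of pixels), the filter sizes, and an upper bound for $\max_l m_l/m$ are constants. In particular, every layer has $O(m)$ entries.

The trained model uses the antisymmetric initialization of \citet{zhang}:
\begin{equation}\label{eq:asi}
f(x;\theta)=\frac{h(x;w)-h(x;w')}{\sqrt2},\qquad \theta=(w,w'),\qquad \theta_0=(w_0,w_0),\quad w_0\sim N(0,I).
\end{equation}
All coordinates of $\theta$ are trained.

\section{Main Results}
We work under the four assumptions of \citet{bm}.
\begin{ass}
$\omega\in C^2(\RR)$, and both $\omega$ and $\omega'$ are Lipschitz functions.
\end{ass}
\begin{ass}
$\rho$ is a Borel probability measure with full support on the compact set $X$.
\end{ass}
\begin{ass}
$F:=\norm{f^*}_{L^\infty(X,\rho)}$ is bounded by a constant.
\end{ass}
\begin{ass}
The model is initialized as in \eqref{eq:asi}. In particular $r_0=-f^*$.
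\end{ass}

\begin{theo}\label{thm:main}
There is a constant $C$ with the following property. Let $T,\tau\in[1,m]$ and $\epsilon>0$, and suppose that
\[
m\ge C\tau T^2/\epsilon,\qquad n\ge C\tau T/\epsilon .
\]
Then, with probability at least $1-Cme^{-\tau}$ over $\theta_0$ and $x_1,\dots,x_n$, every $t\in[0,T]$ and $k\in\NN$ satisfy
\begin{align}
\norm{P_k(r_t-e^{-tT_K}r_0)}_\rho^2&\le\left[\frac{1-e^{-\sigma_kt}}{\sigma_k}\right]^2\left[4F^2\norm{K-K_0}_{\rho\otimes\rho}^2+\epsilon\right],\label{eq:main1}\\
\norm{r_t-e^{-tT_K}r_0}_\rho^2&\le t^2\left[4F^2\norm{K-K_0}_{\rho\otimes\rho}^2+\epsilon\right].\label{eq:main2}
\end{align}
\end{theo}

\subsection{Interpretation and Consequences}
The choice $\tau=\log^2m$ recovers the original theorem, whose failure probability is $O(mn)\exp(-\Omega(\log^2m))$.

\begin{cor}[{\citealp[Theorem 3.5]{bm}}]\label{cor:bm}
Let $T\ge1$ and $0<\epsilon=O(T^{3/2})$. Then $m=\tilde\Omega(T^4/\epsilon^2)$ and $n=\tilde\Omega(T^2/\epsilon^2)$ suffice for \eqref{eq:main1} and \eqref{eq:main2} to hold for all $t\in[0,T]$ and $k\in\NN$, with probability at least $1-O(m)\exp(-\log^2m)$. The same holds for every $\epsilon>0$ when $m\ge T$.
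\end{cor}

\paragraph{The range of the accuracy parameter}
The original statement displays no upper limit on $\epsilon$. Its proof assumes both $\epsilon<R$ (Lemma C.11 there) and $R\le\sqrt m$ (Appendix D.2 there), where $R^2=F^2T/2$. Thus Corollary~\ref{cor:bm} contains every case established there. We use the upper limit on $\epsilon$ only to deduce $m\ge T$.

\paragraph{Scaling with width and sample size}
In Theorem~\ref{thm:main} one may take $\epsilon$ of order $\tau(T^2/m+T/n)$. At a fixed stopping time, the $L^2$ distance between the trajectories is therefore $\tilde O(m^{-1/2}+n^{-1/2})$, apart from the term involving $K-K_0$. The original requirements give $\tilde O(m^{-1/4}+n^{-1/4})$. The term involving $K-K_0$ is unchanged. Hence the consequences drawn for the analytical NTK in \citet[Section 3.1]{bm} follow under the same additional assumption on that term.

\subsection{Technical Comparison to Prior Work}
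We keep the elementary outer steps of \citet{bmshallow,bm}. These are the variation of constants formula, which they call damped deviations, the energy bound on $\norm{\theta_t-\theta_0}$, and the splitting of $T_K-T_n^t$ through $T_n$ followed by Cauchy--Schwarz. Each is reproved below.

The rest is replaced. \citet{bm} apply the Hilbert space Hoeffding inequality to every function in a net, which requires the entropy calculation of their Appendix A and a comparison of empirical and population norms. We apply the inequality once and need no net. Their Appendix B imports gradient and Hessian bounds from \citet{liu}. We prove the first-order estimate we need by one forward and one backward induction. This estimate holds in $L^2$ of any prescribed input measure, which removes the remaining Rademacher and ghost sample arguments of their Appendix C.

The closest later result we know is that of \citet{zhou}, who prove a Hessian bound uniform over inputs on the sphere. They consider fully connected networks with bounded activations and a frozen output layer, and compare them with empirical kernel gradient descent through two intermediate predictors. Our argument needs no Hessian bound, uniform or otherwise, and introduces no auxiliary training dynamics.

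\section{Proof Sketch}
\paragraph{Reduction to an Operator Deviation}
The residual solves $\partial_tr_t=-T_Kr_t+(T_K-T_n^t)r_t$, so it is enough to bound the last term. Up to time $T$ the parameters stay within distance $R=F\sqrt T$ of $\theta_0$.

\paragraph{The Linearized Model}
Every linearized residual is a linear combination of the $p+1$ coordinates of $\psi=(g_0,f^*)$, with a coefficient vector of norm at most $\sqrt{1+R^2}$. Since $\norm{\psi(x)}\lesssim1$, Hoeffding's inequality gives $\sum_j\norm{(T_K-T_n)\psi_j}_\rho^2\lesssim\tau/n$, whatever the value of $p$. This produces the error $\tau T/n$.

\paragraph{The Nonlinear Remainder}
On the ball of radius $R$, the gradient at $x$ changes by $O(R\beta(x)/\sqrt m)$, where $\beta(x)$ bounds the entries of the backpropagated vectors at initialization. Given the hidden weights, these $O(m)$ entries are Gaussian with bounded variance. Thus $\EE e^{c\beta(x)^2}\lesssim m$ for each $x$, and by Jensen's inequality the same holds with $\beta(x)^2$ replaced by its average over $x$. This produces the error $\tau T^2/m$.

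\section{Conclusion and Future Directions}
Spectral bias outside the training set follows from two properties of the tangent features: they are bounded, and they move little in mean square near initialization. The architecture enters only through Lemma~\ref{lem:grad}, so proving that lemma for another model would extend the theorem to it.

\paragraph{Limitations}
Like the original result, ours concerns smooth activations, constant depth, and a finite stopping time. The constants may grow exponentially with the depth. We do not estimate $\norm{K-K_0}_{\rho\otimes\rho}$, and we do not claim that the powers of $T$ are optimal.

\appendix
\section*{Appendix}
The complete proof has four parts.
\begin{itemize}[leftmargin=*]
\item Appendix~\ref{app:sample} bounds the sampling error at a fixed initialization.
\item Appendix~\ref{app:grad} bounds the gradient of the network and its variation.
\item Appendix~\ref{app:op} combines the two to bound $(T_K-T_n^t)r_t$.
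\item Appendix~\ref{app:main} deduces Theorem~\ref{thm:main} and Corollary~\ref{cor:bm}.
\end{itemize}
Throughout, $T,\tau\in[1,m]$ and $R:=F\sqrt T$, so that $R\lesssim\sqrt m$. We quote two standard inequalities.
\begin{description}
\item[(H)] If $\xi_1,\dots,\xi_n$ are independent centered random elements of a separable Hilbert space with $\norm{\xi_i}\le M$ almost surely, then $\norm{\frac1n\sum_i\xi_i}\le M\sqrt{2\tau/n}$ with probability at least $1-2e^{-\tau}$ (\citealp[Theorem 3.5]{pinelis}; \citealp[Section 2.4]{rosasco}).
\item[(G)] An $N\times N'$ matrix of independent standard Gaussians has operator norm at most $\sqrt N+\sqrt{N'}+\sqrt{2\tau}$ with probability at least $1-2e^{-\tau}$ \citep[Corollary 5.35]{vershynin}.
\end{description}

\section{Concentration for the Linearized Model}\label{app:sample}
\begin{lem}\label{lem:sample}
Let $B\ge1$ be a constant, and fix $\theta_0$ with $\sup_x\norm{g_0(x)}\le B$. With probability at least $1-3e^{-\tau}$ over the sample,
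\begin{align}
\norm{(T_K-T_n)\bigl(\langle g_0,\eta\rangle-f^*\bigr)}_\rho^2&\lesssim(1+\norm{\eta}^2)\,\tau/n\qquad\text{for all }\eta\in\RR^p,\label{eq:lin}\\
\norm{K-K_0}_{\rho\otimes\hrho}^2&\le2\norm{K-K_0}_{\rho\otimes\rho}^2+C\tau/n.\label{eq:mismatch}
\end{align}
\end{lem}
\begin{proof}
Let $\psi_1,\dots,\psi_p$ be the coordinates of $g_0$, and let $\psi_{p+1}=f^*$. In the Hilbert space $L^2(\rho)^{p+1}$ consider
\[
Z(x)=\bigl(\psi_j(x)K(\cdot,x)\bigr)_{j=1}^{p+1}.
\]
For $\rho$-almost every $x$ we have $\norm{Z(x)}^2\le\kappa^2(B^2+F^2)$. The $j$-th component of $\EE Z(x_1)-\frac1n\sum_iZ(x_i)$ is $(T_K-T_n)\psi_j$. By (H), with probability at least $1-2e^{-\tau}$,
\[
\sum_{j=1}^{p+1}\norm{(T_K-T_n)\psi_j}_\rho^2\le8\kappa^2(B^2+F^2)\,\tau/n .
\]
Cauchy--Schwarz with the coefficient vector $(\eta,-1)$ gives \eqref{eq:lin}.

Next put $M=(\kappa+B^2)^2$ and $Y_i=M^{-1}\norm{(K-K_0)(\cdot,x_i)}_\rho^2\in[0,1]$. Since $e^y\le1+2y$ on $[0,1]$, independence gives $\EE\exp(\sum_iY_i)\le\exp(2n\EE Y_1)$. By Markov's inequality, $\sum_iY_i\le2n\EE Y_1+\tau$ with probability at least $1-e^{-\tau}$. Multiplying by $M/n$ gives \eqref{eq:mismatch}.
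\end{proof}

\section{Bounding the Network Gradient}\label{app:grad}
For the network \eqref{eq:forward}, the derivatives $b_l=\partial h/\partial a_l$ and $u_l=\partial h/\partial z_l$ obey the backpropagation equations
\begin{equation}\label{eq:backward}
b_L=v,\qquad u_l=\frac{\omega'(z_l)\odot b_l}{\sqrt{m_l}},\qquad b_{l-1}=A_l^\top u_l+\chi_lb_l .
\end{equation}
A superscript $0$ marks the value of a quantity at $w_0$, and $\Delta$ denotes its value at $w$ minus its value at $w_0$. Define
\[
\beta(x)=\max\bigl\{1,\ \|b_1^0(x)\|_\infty,\dots,\|b_L^0(x)\|_\infty\bigr\}.
\]
This is a continuous function of $(x,w_0)$.

\begin{lem}\label{lem:grad}
Let $\nu$ be any fixed probability measure on $X$. With probability at least $1-Cme^{-\tau}$ over $\theta_0$, we have $\norm{\beta}_\nu^2\lesssim\tau$ and, for all $x\in X$ and all $\theta$ with $\norm{\theta-\theta_0}\le R$,
\begin{equation}\label{eq:grad}
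\norm{\nabla_\theta f(x;\theta)}\lesssim1,\qquad
\norm{\nabla_\theta f(x;\theta)-\nabla_\theta f(x;\theta_0)}\lesssim\frac{R\,\beta(x)}{\sqrt m}.
\end{equation}
The constants do not depend on $\nu$.
\end{lem}
\begin{proof}
Since $\nabla_\theta f=(\nabla h(x;w),-\nabla h(x;w'))/\sqrt2$, it is enough to prove \eqref{eq:grad} for $h$ and $\norm{w-w_0}\le R$.

\emph{The weights.} There are $O(1)$ weight matrices, each with $O(m)$ rows and columns. Moreover, $\norm{A_l}_{op}$ is at most the sum of the operator norms of the matrices in layer $l$. By (G) and $\tau\le m$, there is a constant $C_0$ such that each of the events
\[
E_A=\Bigl\{\max_l\|A_l^0\|_{op}\le C_0\sqrt m\Bigr\},\qquad E_v=\bigl\{\|v^0\|\le C_0\sqrt m\bigr\}
\]
fails with probability at most $Ce^{-\tau}$. Suppose both hold. As $A_l$ is linear in the weights, $\norm{\Delta A_l}_{op}\lesssim R$, and also $\norm{\Delta v}\le R$. Since $R\lesssim\sqrt m$, it follows that $\norm{A_l}_{op}\lesssim\sqrt m$ and $\norm{v}\lesssim\sqrt m$.

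\emph{Forward pass.} We claim that
\begin{equation}\label{eq:a}
\norm{a_l}\lesssim1,\qquad\norm{\Delta a_l}\lesssim R/\sqrt m .
\end{equation}
This holds for $l=0$ because $X$ is bounded and $\Delta a_0=0$. If it holds for $l-1$, then
\[
\norm{z_l}\lesssim\sqrt m,\qquad\norm{\Delta z_l}=\norm{(\Delta A_l)a_{l-1}+A_l^0\Delta a_{l-1}}\lesssim R .
\]
Since $\omega$ is Lipschitz and $z_l$ has $O(m)$ entries, the same two bounds hold for $\omega(z_l)$. Now \eqref{eq:forward} gives \eqref{eq:a} for $l$.

\emph{Backward pass.} We claim that, for $1\le l\le L$,
\begin{equation}\label{eq:b}
\norm{b_l}\lesssim\sqrt m,\qquad\norm{\Delta b_l}\lesssim R\beta(x).
\end{equation}
This holds for $b_L=v$. Suppose it holds for $l$. In the identity
\[
\sqrt{m_l}\,\Delta u_l=\omega'(z_l)\odot\Delta b_l+\bigl(\omega'(z_l)-\omega'(z_l^0)\bigr)\odot b_l^0 ,
\]
the right side has norm $\lesssim\norm{\Delta b_l}+\norm{\Delta z_l}\|b_l^0\|_\infty\lesssim R\beta(x)$, because $\omega'$ is bounded and Lipschitz. Together with \eqref{eq:backward}, this gives
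\begin{equation}\label{eq:u}
\norm{u_l}\lesssim1,\qquad\norm{\Delta u_l}\lesssim R\beta(x)/\sqrt m .
\end{equation}
Then \eqref{eq:b} for $l-1$ follows from \eqref{eq:backward} and
\[
\Delta b_{l-1}=(\Delta A_l)^\top u_l+(A_l^0)^\top\Delta u_l+\chi_l\Delta b_l .
\]
Each induction has at most $L$ steps, so the implied factors remain constants.

The gradient of $h$ consists of $O(1)$ blocks. They are $a_L$ for the vector $v$, $u_la_{l-1}^\top$ for a matrix $W^{(l)}$, and $u_l(a_{l-1}S_j)^\top$ for a convolutional matrix $W^{(l,j)}$. The last two are bilinear in $(u_l,a_{l-1})$ and have norm at most $\norm{u_l}\norm{a_{l-1}}$. Hence \eqref{eq:a} and \eqref{eq:u} imply \eqref{eq:grad} on $E_A\cap E_v$.

\emph{The size of $\beta$.} Condition on the initial weight matrices and assume only $E_A$. Then $v^0$ is still a standard Gaussian vector. By \eqref{eq:backward}, $b_l^0(x)=J_l(x)v^0$, where
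\[
J_L=I,\qquad J_{l-1}=\Bigl(m_l^{-1/2}(A_l^0)^\top\operatorname{diag}\bigl(\omega'(z_l^0)\bigr)+\chi_lI\Bigr)J_l .
\]
These matrices do not depend on $v^0$, and on $E_A$ their operator norms are bounded by a constant $C_1$ for all $x$. Each entry $\xi$ of each $b_l^0(x)$ is therefore a centered Gaussian of variance at most $C_1^2$. With $c=1/(4C_1^2)$ it satisfies $\EE e^{c\xi^2}\le\sqrt2$. Bounding the maximum over the $O(m)$ entries by a sum gives $\EE e^{c\beta(x)^2}\le Cm$ for every $x$. By Jensen's inequality and Tonelli's theorem,
\[
\EE\exp\bigl(c\norm{\beta}_\nu^2\bigr)\le\int\EE e^{c\beta(x)^2}\,d\nu(x)\le Cm .
\]
By Markov's inequality, $\norm{\beta}_\nu^2>\tau/c$ has conditional probability at most $Cme^{-\tau}$. Adding the failure probabilities of $E_A$ and $E_v$ completes the proof.
\end{proof}

\section{Convergence of the Operators}\label{app:op}
\begin{lem}\label{lem:op}
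With probability at least $1-Cme^{-\tau}$ over $\theta_0$ and the sample, every $t\in[0,T]$ satisfies
\[
\norm{(T_K-T_n^t)r_t}_\rho^2\le4F^2\norm{K-K_0}_{\rho\otimes\rho}^2+C\tau\left(\frac Tn+\frac{T^2}m\right).
\]
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:grad} conditionally on the sample, with $\nu=(\rho+\hrho)/2$. Let $B\ge1$ be a constant for the first bound in \eqref{eq:grad}, and apply Lemma~\ref{lem:sample} conditionally on each $\theta_0$ with $\sup_x\norm{g_0(x)}\le B$. By a union bound, with probability at least $1-Cme^{-\tau}$ we have \eqref{eq:lin}, \eqref{eq:mismatch}, \eqref{eq:grad}, and
\[
\norm{\beta}_\rho+\norm{\beta}_{\hrho}\lesssim\sqrt\tau .
\]
Also $\norm{r_0}_{\hrho}\le F$ almost surely. The rest of the proof is deterministic.

Put $\eta_t=\theta_t-\theta_0$. Along the flow $\partial_t\Phi(\theta_t)=-\norm{\partial_t\theta_t}^2$. Thus $\norm{r_t}_{\hrho}\le F$ and, for $t\le T$,
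\[
\norm{\eta_t}^2\le t\int_0^t\norm{\partial_s\theta_s}^2ds\le t\,\Phi(\theta_0)\le R^2 .
\]
As $\Phi$ is $C^2$, this bound also shows that the flow exists on all of $[0,T]$. Write
\[
r_t=\bigl(\langle g_0,\eta_t\rangle-f^*\bigr)+e_t,\qquad
e_t(x)=\int_0^1\bigl\langle\nabla_\theta f(x;\theta_0+s\eta_t)-g_0(x),\,\eta_t\bigr\rangle\,ds ,
\]
which uses $f(\cdot;\theta_0)=0$. By \eqref{eq:grad},
\[
|e_t(x)|\lesssim\frac{R^2\beta(x)}{\sqrt m},\qquad
|K_t(x,x')-K_0(x,x')|\lesssim\frac{R\,(\beta(x)+\beta(x'))}{\sqrt m}.
\]
The function $(T_K-T_n^t)r_t$ is the sum of the three functions estimated below. We use \eqref{eq:lin} for the first and Cauchy--Schwarz for the other two:
\begin{align*}
\norm{(T_K-T_n)\bigl(\langle g_0,\eta_t\rangle-f^*\bigr)}_\rho&\lesssim\sqrt{(1+R^2)\tau/n},\\
\norm{(T_K-T_n)e_t}_\rho&\le\kappa\bigl(\norm{e_t}_\rho+\norm{e_t}_{\hrho}\bigr)\lesssim R^2\sqrt{\tau/m},\\
\norm{(T_n-T_n^t)r_t}_\rho&\le\norm{K-K_t}_{\rho\otimes\hrho}\norm{r_t}_{\hrho}
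\le F\norm{K-K_0}_{\rho\otimes\hrho}+CR\sqrt{\tau/m}.
\end{align*}
Add these bounds and use $R^2\lesssim T$, $T\ge1$, and $(a+b)^2\le2a^2+2b^2$ to obtain
\[
\norm{(T_K-T_n^t)r_t}_\rho^2\le2F^2\norm{K-K_0}_{\rho\otimes\hrho}^2+C\tau\left(\frac Tn+\frac{T^2}m\right).
\]
The lemma now follows from \eqref{eq:mismatch}.
\end{proof}

\section{Main Result}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\nabla_\theta f$ is jointly continuous and $X$ is compact, $t\mapsto r_t$ is continuously differentiable in $L^2(\rho)$. The operator $T_K$ is bounded and $\partial_sr_s=-T_n^sr_s$. Integrating the derivative of $s\mapsto e^{-(t-s)T_K}r_s$ therefore gives
\[
r_t-e^{-tT_K}r_0=\int_0^te^{-(t-s)T_K}(T_K-T_n^s)r_s\,ds .
\]
Take the constant in the theorem large enough that the last term in Lemma~\ref{lem:op} is at most $\epsilon$. On the event of that lemma, for all $s\le T$,
\[
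\norm{(T_K-T_n^s)r_s}_\rho\le D:=\bigl(4F^2\norm{K-K_0}_{\rho\otimes\rho}^2+\epsilon\bigr)^{1/2}.
\]
As $T_K$ is self-adjoint and positive, $\|P_ke^{-sT_K}\|_{op}\le e^{-\sigma_ks}$ and $\|e^{-sT_K}\|_{op}\le1$ for $s\ge0$. Hence, for all $t\le T$ and all $k$,
\[
\norm{P_k(r_t-e^{-tT_K}r_0)}_\rho\le D\int_0^te^{-\sigma_k(t-s)}ds=\frac{1-e^{-\sigma_kt}}{\sigma_k}\,D,
\qquad\norm{r_t-e^{-tT_K}r_0}_\rho\le tD .
\]
Squaring gives \eqref{eq:main1} and \eqref{eq:main2}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bm}]
We may assume $m\ge3$, since otherwise the probability bound is vacuous. Then $\tau=\log^2m$ lies in $[1,m]$. Suppose that $m\ge(C\tau T^2/\epsilon)^2$ and $n\ge(C\tau T/\epsilon)^2$. Because $m\ge\sqrt m$ and $n\ge\sqrt n$, both size conditions of Theorem~\ref{thm:main} hold. If $\epsilon=O(T^{3/2})$ and $C$ is large enough, the assumed bound on $m$ also gives $m\ge T$. The theorem then applies with failure probability $Cm\exp(-\log^2m)$.
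\end{proof}

\end{document}
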